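# A Memory Gradient Method Using Only Gradient Directions and Its Nearly Maximal Order of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how fast a minimization method in $n\ge2$ variables can converge, in exact arithmetic, when it sees only the direction of the gradient. We construct a memory gradient method that evaluates one unit gradient per iteration and uses no function values, gradient norms or line search. It converges globally on strongly convex functions with Lipschitz Hessian, with order $\min\{\tau_n,\tau_*\}$. Here $\tau_n$ is the order of the $(n+1)$-point secant method and $\tau_*$ is the square root of the golden ratio. For $n\ge6$ the minimum is $\tau_n$. Conversely, no deterministic method has worst-case order above $\tau_{n-1}$ on these functions, even if it receives values and full gradients. For $n=2$, no deterministic method using directions alone exceeds $\tau_*$, so the new method has exactly the maximal order. With either kind of information, the maximal deterministic order is $1+(1+o(1))\ln n/n$ as $n\to\infty$, and this remains true when the functions are also real analytic.

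**Key words** Gradient direction, maximal order, memory gradient method, superlinear convergence.

## 1 Introduction

Consider the unconstrained problem

$$\min f(x),\qquad x\in R^n, \tag{1}$$

with solution $x^*$. We write $u(x)=\nabla f(x)/\|\nabla f(x)\|$ for the gradient direction, with $u(x^*)=0$, and abbreviate $u(x_k)$ to $u_k$.

Memory gradient methods, which go back to Miele and Cantrell [2], keep information from earlier iterations in order to converge faster. Sun and Bai [1] gave one whose direction has the sufficient descent property and the angle property for every function and every line search. Their direction can be rewritten as

$$\frac{d_k}{\|\nabla f(x_k)\|}=-u_k+\frac{1-u_k^\top u_{k-1}}{|u_k^\top \bar d|+c}\,(I-u_ku_k^\top)\bar d,\qquad \bar d=\frac{d_{k-1}}{\|d_{k-1}\|},\quad c\ge1. \tag{2}$$

Thus their search ray depends only on the unit vectors $u_1,\dots,u_k$, which are unchanged by a smooth increasing transformation of $f$ with positive derivative. The rate proved in [1] is linear. This raises a question: what is the fastest convergence that a memory of gradient directions can give?

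Invariance under nonlinear scaling was studied in [3–5], with the help of line searches or function values. Recent work on level-set normals and comparisons gives sublinear and linear rates, including accelerated ones [6–8]. Wang et al. [9] use comparisons to estimate a normalized Hessian in the search for stationary points. Counting every evaluation makes high order difficult to obtain. A line search by bisection gains only one bit per evaluation, and rebuilding the Hessian for each Newton step gives order $1+O(1/n)$.

With full gradients, Wolfe's secant method [10] has order $\tau_n$ when its points stay in good position [11], where

$$\tau_n>1,\qquad \tau_n^{\,n}(\tau_n-1)=1,\qquad\text{so that }\ \ln\tau_n\sim\frac{\ln n}{n}.$$

Brent [12] compared the efficiency of such methods, and Jankowska [13] studied their maximal order under conditions on the position of the points. Brent, Winograd and Wolfe [14] bounded the order of general root-finding processes in one variable. Arjevani, Shamir and Shiff [15] proved a doubly logarithmic lower bound for second-order minimization. We know of no earlier bound with the correct dependence on $n$ that covers all adaptive first-order minimization methods.

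To state our results, let $\mathcal F_n$ be the class of $C^2$ functions with $\|\nabla^2f-I\|\le1/4$, with 1-Lipschitz Hessian, and with $\|x^*\|\le1$. A *method* chooses its query $x_k$ and its estimate $\hat x_k$ as arbitrary deterministic functions of the answers at $x_1,\dots,x_{k-1}$. A *first-order method* receives $f(x_j)$ and $\nabla f(x_j)$. A *direction method* receives only $u_j$. The worst-case order of a method is

$$\inf_{f\in\mathcal F_n}\ \liminf_{k\to\infty}\Big(\ln^+\frac1{\|\hat x_k-x^*\|}\Big)^{1/k}.$$

Let $\pi_n^{\rm grad}$ and $\pi_n^{\rm dir}$ be its suprema over the two kinds of method, and put $\tau_*=\sqrt{(1+\sqrt5)/2}$. We prove, for $n\ge2$,

$$\min\{\tau_n,\tau_*\}\le\pi_n^{\rm dir}\le\min\{\tau_{n-1},\tau_4\},\qquad \tau_n\le\pi_n^{\rm grad}\le\tau_{n-1},\qquad \pi_2^{\rm dir}=\tau_*. \tag{3}$$

Since $\tau_6<\tau_*$, it follows that $\pi_{n+1}^{\rm grad}\le\pi_n^{\rm dir}\le\pi_n^{\rm grad}$ for $n\ge6$. In this sense, all function values and gradient norms together are worth at most one dimension. For $n=1$ a direction is only a sign, and bisection is the best possible in the worst case.

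**Table 1** The bounds (3), rounded to three decimals

| $n$ | $\pi_n^{\rm dir}$ | $\pi_n^{\rm grad}$ |
|---|---|---|
| 2 | 1.272 | 1.466 to 1.618 |
| 3 | 1.272 to 1.325 | 1.380 to 1.466 |
| 4 | 1.272 to 1.325 | 1.325 to 1.380 |
| 5 | 1.272 to 1.325 | 1.285 to 1.325 |
| 6 | 1.255 to 1.285 | 1.255 to 1.285 |
| 10 | 1.184 to 1.197 | 1.184 to 1.197 |

Section 2 describes the method, and Section 3 proves its global convergence and its order. Section 4 bounds the order of all methods. Section 5 lists the questions that remain.

## 2 New Memory Gradient Method

Let $n\ge2$. Our assumptions concern only the direction field.

H1) $f$ is continuous on $R^n$ and continuously differentiable away from $x^*$, and $\nabla f(x)^\top(x-x^*)>0$ for $x\ne x^*$.

H2) There are $\rho^*>0$ and a symmetric matrix $H$ with $I\preceq H\preceq\kappa I$ such that

$$\Big\|u(x)-\frac{H(x-x^*)}{\|H(x-x^*)\|}\Big\|\le\frac{\|x-x^*\|}{\rho^*}\qquad\text{for }0<\|x-x^*\|\le\rho^*.$$

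**Remark 2.1** If $F$ is $\mu$-strongly convex with $M$-Lipschitz Hessian, Taylor's formula shows that $F$ satisfies both assumptions with $\rho^*=\mu/M$. So does $G(F-F(x^*))$, whenever $G$ is continuous on $[0,\infty)$ and has a continuous positive derivative on $(0,\infty)$. The objective may therefore be nonconvex, and it may be degenerate or nondifferentiable at $x^*$.

Let $k\ge n+2$ and let $z$ be a trial estimate of $x^*$. Write $[i,j]=u_i^\top(x_j-z)$. Define weights $\omega_j$ and coefficients $\beta_j$, for $k-n\le j\le k-1$, by

$$\omega_{k-1}=1,\qquad \omega_j=\omega_{j+1}\frac{[j+1,j]}{[j,j+1]}\quad(j<k-1),\qquad u_k=\sum_{j=k-n}^{k-1}\beta_ju_j. \tag{4}$$

Then put

$$d_k(z)=\sum_{j=k-n}^{k-1}\frac{\beta_j}{\omega_j}(x_j-z), \tag{5}$$

$$v_k(z)=[k-3,k-2]\,[k-1,k-3]\,u_{k-2}-[k-2,k-3]\,[k-1,k-2]\,u_{k-3}, \tag{6}$$

$$T_k(z)=x_k-\frac{v_k(z)^\top(x_k-x_{k-1})}{v_k(z)^\top d_k(z)}\,d_k(z). \tag{7}$$

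**Remark 2.2** Suppose that $f$ is quadratic and $z=x^*$. Symmetry of the Hessian gives $\|\nabla f(x_i)\|\,[i,j]=\|\nabla f(x_j)\|\,[j,i]$. Hence (4) recovers the gradient norms up to a common factor, and (5) is parallel to the Newton direction. Applying the same identity around three points gives $v_k^\top(x_{k-1}-x^*)=0$. So (7) intersects the Newton line with a hyperplane through $x^*$. This hyperplane replaces the line search.

Let $e_1,e_2,\dots$ be the coordinate vectors, repeated cyclically. Set $\lambda=1/(8\sqrt n)$ and $t=\min\{\tau_n,\tau_*\}$.

**Algorithm 1** (Local method)

**Step 0** Given $y\in R^n$, $\rho>0$ and $\delta\in(0,1/2]$, set $y_1=\dots=y_{n+2}=y$, $u_0=0$ and $k=1$. For $j\ge1$ define

$$h_j=\rho\,\delta^{a_j},\qquad a_j=3+m+t^m,\quad m=\max\{j-n,0\}.$$

**Step 1** Let $p_k$ be a longest one of the vectors

$$e_k+\lambda\Big(\pm u_{k-1}\pm\frac{v_k(y_k)}{\|v_k(y_k)\|}\Big),$$

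omitting the last term if $k\le n+1$. Set $x_k=y_k+h_kp_k$ and evaluate $u_k$.

**Step 2** If $k\ge n+2$, set $y_{k+1}=T_k(T_k(y_k))$. Increase $k$ by one and go to Step 1.

Each iteration evaluates one direction and solves one $n\times n$ linear system. The following version needs no information about $f$.

**Algorithm 2** (Global method)

**Step 0** Given $w_1\in R^n$, set $m=1$. Stop whenever an evaluation returns $0$.

**Step 1** Run Algorithm 1 with $y=w_m$ and $\rho=\delta=\delta_m:=\frac12m^{-1/27}$. Abandon the run as soon as an operation is undefined, or $\|y_{k+1}-y_k\|>h_k/8$, or $\|u_k-u_{k-1}\|<\delta$.

**Step 2** Set $w_{m+1}=w_m-m^{-2/3}u(w_m)$. Increase $m$ by one and go to Step 1.

## 3 Global Convergence and Superlinear Convergence Rate

In Lemma 3.2 and Theorem 3.1, $C$ and the constants in $O(\cdot)$ are bounded by a fixed power of $2n\kappa$. The number $\delta_0$ is the reciprocal of a sufficiently high fixed power of $2n\kappa$.

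**Lemma 3.1** *Let $k\ge n+2$ and $q=h_{k-1}/h_{k-2}$. Then*

$$\frac{h_k}{h_{k-1}}\le q\le\delta,\qquad \max\{h_kh_{k-n},\,h_{k-1}h_{k-3}\}\le\rho\delta h_{k+1},\qquad q^2h_k\le\delta^{1/3}h_{k+1}.$$

*Proof* For $j\ge n$, the differences $b_j=a_{j+1}-a_j=1+(t-1)t^{j-n}$ increase and exceed 1. This gives the first claim.

We have $a_j\ge3+t^{j-n}$ for all $j\ge1$. Also $t^n(t-1)\le1$ and $t^2(t^2-1)\le1$. Hence

$$a_{k-n}\ge3+(t-1)t^{k-n}\ge1+b_k,\qquad a_{k-3}\ge3+(t^2-1)t^{k-n-1}=1+b_{k-1}+b_k,$$

which is the second claim. The third follows from $2b_{k-2}-b_k\ge(2-t^2)b_{k-2}\ge1/3$. ∎

**Lemma 3.2** *Assume* H1), H2), *$\rho\le\rho^*$ and $\delta\le\delta_0$. Suppose that Algorithm 1 has reached iteration $k\ge n+2$, with $\|y_j-x^*\|\le\sqrt\delta\,h_j$ for all $j\le k$. Then $p_k$ is defined. If $\|z-x^*\|\le\sqrt\delta\,h_k$, then $T_k(z)$ is defined and*

$$\|T_k(z)-x^*\|\le C\big(\delta h_{k+1}+q\|z-x^*\|\big). \tag{8}$$

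*Proof* Reversing one sign in Step 1 cannot lengthen $p_j$. As in Bang's lemma [16], expanding the squared norms gives

$$|u_{j-1}^\top p_j|\ge\lambda\quad(j\ge2),\qquad |v_j(y_j)^\top p_j|\ge\lambda\|v_j(y_j)\|\quad(j\ge n+2). \tag{9}$$

Since $\|p_j-e_j\|\le1/(4\sqrt n)$, any $n$ consecutive $p_j$ form a matrix with least singular value at least $3/4$.

Put $s_j=(x_j-x^*)/h_j$, $\tilde s_j=(x_j-z)/h_j$ and $m_j=\|Hs_j\|$. Both $s_j$ and $\tilde s_j$ equal $p_j+O(\sqrt\delta)$, and $1/2\le m_j\le2\kappa$. By H2),

$$m_ju_j=Hs_j+O(h_j/\rho)=H\tilde s_j+O(\varepsilon_j),\qquad \varepsilon_j=\frac{h_j}\rho+\frac{\|z-x^*\|}{h_j}=O(\sqrt\delta). \tag{10}$$

Thus any $n$ consecutive $u_j$ form a matrix whose inverse has norm $O(1)$. Symmetry of $H$ gives

$$m_ju_j^\top\tilde s_{j+1}=m_{j+1}u_{j+1}^\top\tilde s_j+O(\varepsilon_j+\varepsilon_{j+1}). \tag{11}$$

By (9) and (11), both inner products in (11) have modulus at least $1/C$.

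We first examine the hyperplane. Let $(i,j,l)=(k-3,k-2,k-1)$ and

$$\bar v=\frac{v_k(z)}{h_ih_j}=(u_i^\top\tilde s_j)(u_l^\top\tilde s_i)u_j-(u_j^\top\tilde s_i)(u_l^\top\tilde s_j)u_i.$$

The coefficient of $u_i$ has modulus at least $1/C$, and $u_i,u_j$ are uniformly independent. Hence $1/C\le\|\bar v\|\le C$. This uses only evaluations made before iteration $k$, so taking $z=y_k$ shows that $p_k$ is defined.

In $\bar v^\top s_l$, replace each $u_r$ by $Hs_r/m_r$, and replace $\tilde s_i,\tilde s_j$ by $s_i,s_j$. The two products then cancel by symmetry. Therefore

$$\bar v^\top s_{k-1}=O\Big(\frac{h_{k-3}}\rho+\frac{\|z-x^*\|}{h_{k-2}}\Big). \tag{12}$$

We next examine the direction. Put $\varepsilon=h_{k-n}/\rho+\|z-x^*\|/h_{k-1}$. Multiplying the fewer than $n$ ratios in (4) and using (11), we obtain

$$\omega_j=\frac{h_jm_j}{h_{k-1}m_{k-1}}\,(1+O(\varepsilon)).$$

Since $\beta_j=O(1)$, (10) gives

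$$\bar d:=\frac{m_k\,d_k(z)}{h_{k-1}m_{k-1}}=m_k\sum_j\frac{\beta_j\tilde s_j}{m_j}+O(\varepsilon)=m_kH^{-1}u_k+O(\varepsilon)=s_k+O(\varepsilon). \tag{13}$$

Replacing $z$ by $y_k$ changes $\bar v$ by $O(\sqrt\delta)$, and $\bar d=p_k+O(\sqrt\delta)$. So (9) yields $|\bar v^\top\bar d|\ge1/C$, and $T_k(z)$ is defined. With $\xi=h_k(s_k-\bar d)$, formula (7) becomes

$$T_k(z)-x^*=\xi-\frac{\bar v^\top(\xi-h_{k-1}s_{k-1})}{\bar v^\top\bar d}\,\bar d.$$

By (12) and (13), its norm is at most

$$C\Big(\frac{h_kh_{k-n}+h_{k-1}h_{k-3}}\rho+\Big(\frac{h_k}{h_{k-1}}+q\Big)\|z-x^*\|\Big).$$

Lemma 3.1 now gives (8). ∎

**Theorem 3.1** *Assume* H1), H2), *$\rho\le\rho^*$, $\delta\le\delta_0$ and $\|y-x^*\|\le\rho\delta^8$. Then Algorithm 1 is well defined, and $\|y_k-x^*\|\le\sqrt\delta\,h_k$ for all $k$.*

*Proof* The bound holds for $k\le n+2$, because $a_{n+2}+1/2<8$. Suppose that it holds up to some $k\ge n+2$. By (8), $\|T_k(y_k)-x^*\|\le\sqrt\delta\,h_k$, so (8) can be applied a second time. With Lemma 3.1 this gives

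$$\|y_{k+1}-x^*\|\le C(1+Cq)\delta h_{k+1}+C^2q^2\sqrt\delta\,h_k\le\big(2C\sqrt\delta+C^2\delta^{1/3}\big)\sqrt\delta\,h_{k+1}.$$

The bracket is at most 1 when $\delta\le\delta_0$. ∎

**Theorem 3.2** *Assume* H1) *and* H2). *From any $w_1$, Algorithm 2 either stops at $x^*$ or, after finitely many evaluations, starts a run that is never abandoned. In that run $x_k\to x^*$ Q-superlinearly, and*

$$\lim_{k\to\infty}\frac{\ln\|x_{k+1}-x^*\|}{\ln\|x_k-x^*\|}=\min\{\tau_n,\tau_*\}.$$

*Proof* Suppose that the algorithm never stops and that every run is abandoned. We have

$$\|w_{m+1}-x^*\|^2=\|w_m-x^*\|^2-2m^{-2/3}u(w_m)^\top(w_m-x^*)+m^{-4/3}.$$

By H1), the sequence $\{w_m\}$ is bounded. On a bounded set, $u(x)^\top(x-x^*)\ge c\|x-x^*\|$ for some $c>0$. This follows from H2) near $x^*$, and from H1) and compactness elsewhere. Hence $\sum m^{-2/3}\|w_m-x^*\|<\infty$.

Since $\sum m^{-2/3}\delta_m^9=\infty$, we have $\|w_m-x^*\|\le\delta_m^9$ for infinitely many $m$. Theorem 3.1 applies to every sufficiently large such $m$. In that run, $\|y_{k+1}-y_k\|\le2\sqrt\delta\,h_k\le h_k/8$. Also $\|u_k-u_{k-1}\|\ge\delta$, by the uniform independence noted after (10). So the run is not abandoned, a contradiction.

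Now consider any run that is never abandoned. For $k\ge n$ we have $h_{k+1}\le h_k/2$, so $y_k$ has a limit $\bar x$ with $\|y_k-\bar x\|\le h_k/4$. Since $3/4\le\|p_k\|\le5/4$,

$$h_k/2\le\|x_k-\bar x\|\le3h_k/2.$$

If $\bar x\ne x^*$, then $u$ is continuous at $\bar x$, which contradicts $\|u_k-u_{k-1}\|\ge\delta$. Thus $\bar x=x^*$, and the rates follow from the formula for $h_k$. ∎

When the constants are known, the cost of reaching the fast phase can be bounded.

**Corollary 3.1** *Suppose that $\mu I\preceq\nabla^2f\preceq\kappa\mu I$, the Hessian is $M$-Lipschitz, and $\|x^*\|\le R$, with known constants. Let $\rho=\min\{R,\mu/M\}$ and $0<\epsilon\le\rho/4$. Then a point within $\epsilon$ of $x^*$ can be found with*

$$\log_t\log_2\frac\rho\epsilon+O\Big(n\ln\frac{2n\kappa R}\rho\Big)$$

*direction evaluations, where the implied constant is absolute.*

*Proof* We have $u(x)^\top(x-x^*)\ge\|x-x^*\|/\kappa$. Put $r=\rho\delta_0^8/\kappa$, and apply the center-of-gravity method to the ball $\|z\|\le2R$. By Grünbaum's theorem [17], a cut through the centroid retains at most the fraction $1-1/e$ of the volume. After $O(n\ln(2R/r))$ cuts, no ball of radius $r$ remains. Hence $\min_ju_j^\top(x_j-z)\le r$ whenever $\|z\|\le R$.

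The minimax theorem gives convex weights $\theta_j$ with $\sum\theta_ju_j^\top(x_j-z)\le r$ for all such $z$. This is an accuracy certificate in the sense of [18]. Taking $z=x^*$ shows that $y=\sum\theta_jx_j$ lies within $\kappa r$ of $x^*$. Start Algorithm 1 at $y$ with $\delta=\delta_0$. Theorem 3.1 gives $\|y_k-x^*\|\le\rho\,2^{-t^{k-n}}$. ∎

**Remark 3.1** With full gradients on $\mathcal F_n$, take $t=\tau_n$ and $p_k=e_k$, and let $y_{k+1}$ be the zero of the affine interpolant of the gradients at $x_{k-n},\dots,x_k$. For $k-n\le j<k$ we have $(x_j-x_k)/h_j=e_j+O(\sqrt\delta)$, so the error of $y_{k+1}$ is $O(h_kh_{k-n})$. The bound on this product in Lemma 3.1 needs only $t^n(t-1)\le1$. This recovers the classical inequality $\pi_n^{\rm grad}\ge\tau_n$.

## 4 Bounds on the Order of Any Method

We use a resisting oracle [19]. Let

$$\|\phi\|_*=\max\{\sup\|\nabla\phi\|,\ \sup\|\nabla^2\phi\|,\ {\rm Lip}(\nabla^2\phi)\}.$$

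Start from $f_0=\|x\|^2/2$ and $z_0=0$. Once the method has produced $x_k$ and $\hat x_k$, we add to $f_{k-1}$ a perturbation that preserves all earlier answers. We call the result $f_k$, denote its minimizer by $z_k$, and answer at $x_k$ according to $f_k$.

The seminorms of the perturbations will sum to at most $1/4$. The limit $f$ therefore belongs to $\mathcal F_n$, and $x^*=\lim z_k$. We will also have numbers $r_k>0$ such that

$$\|z_k-x_k\|\ge r_k,\qquad\|z_k-\hat x_k\|\ge r_k,\qquad\|z_l-z_k\|\le r_k/8\quad(l>k). \tag{14}$$

It follows that $\|\hat x_k-x^*\|\ge r_k/2$.

For a direction method, it suffices that each later perturbation has gradient at $x_j$ equal to a real multiple of $u_j$. Indeed, by (14), the gradient at $x_j$ of every later function lies within $\|x_j-z_j\|/2$ of $x_j-z_j$, so it cannot vanish or reverse.

Fix a smooth radial function $\chi$ that equals 1 on $\|x\|\le1/2$ and 0 on $\|x\|\ge1$. To *cut off* $Q$ at radius $R\le1$ about $z$ means to form $\phi(x)=Q(x)\chi((x-z)/R)$. If $Q$ is quadratic and $Q(z)=0$, the product rule gives

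$$\|\phi\|_*\le C\big(\|\nabla Q(z)\|/R^2+\|\nabla^2Q\|/R\big), \tag{15}$$

with $C$ absolute.

**Lemma 4.1** *Let $0<r\le R\le1$ and $\|a-z\|\ge r$. There is a linear family $\{\phi_b:b\in R^n\}$, supported in the ball of radius $R$ about $z$, such that*

$$\nabla\phi_b(z)=b,\qquad\nabla\phi_b(a)=0,\qquad\|\phi_b\|_*\le\frac{C\|b\|}{rR}.$$

*For every point $x$ and unit vector $u$, some unit $b$ makes $\nabla\phi_b(x)$ a multiple of $u$.*

*Proof* With $s=a-z$, let $E=-(bs^\top+sb^\top)/\|s\|^2+(b^\top s)ss^\top/\|s\|^4$. Then $Es=-b$ and $\|E\|\le3\|b\|/r$. Cut off $b^\top(x-z)+\frac12(x-z)^\top E(x-z)$ at radius $R$ if $\|s\|\le R/2$, and at radius $R/2$ otherwise. The last assertion asks for a nonzero solution of $n-1$ homogeneous linear equations in $b$. ∎

**Lemma 4.2** *Let $\tau>1$ and $N_k\ge0$. Suppose that for each large $k$ we have $N_k\le\sum_{i\ge1}c_iN_{k-i}+O(k)$, where the coefficients $c_i\ge0$ may depend on $k$ and $\sum c_i\tau^{-i}\le1$. Then $N_k=O(\tau^k)$.*

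*Proof* At step $k$, the quantity $\max_{j\le k}N_j\tau^{-j}$ grows by at most $O(k\tau^{-k})$, which is summable. ∎

**Theorem 4.1** *Let $n\ge2$, and fix a first-order method.*

1) *There is $f\in\mathcal F_n$ with $\|\hat x_k-x^*\|\ge\exp(-Cn\,\tau_{n-1}^{\,k+n})$ for all $k$, where $C$ is absolute.*

2) *Let $\zeta_n>1$ solve $(\zeta-1)(\zeta^n-1)=2\zeta$. There is a real analytic $f\in\mathcal F_n$ with $\|\hat x_k-x^*\|\ge\exp(-C_n\zeta_n^k)$ for all $k$.*

*Proof* Let $K$ be a large absolute constant, and put $r_j=1$ for $j\le0$.

1) Define $r_k=2^{-k-K}r_{k-1}r_{k-n}$. We will construct hyperplanes $P_k$ that contain the queries $x_j$ with $k-n<j\le k$ and satisfy

$${\rm dist}(z_k,P_k)\ge r_k,\qquad\|z_k-\hat x_k\|\ge r_k,\qquad\|z_k-z_{k-1}\|\le6r_k. \tag{16}$$

These imply (14), because $r_{k+1}\le2^{-K}r_k$.

Let $k\ge2$ and $z=z_{k-1}$. Let $V$ be the affine hull of the queries with $k-n<j<k$. It has dimension at most $n-2$ and lies in $P_{k-1}$. Let $a$ be its nearest point to $z$, and put $D=\|z-a\|\ge r_{k-1}$ and $w=(z-a)/D$.

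Take a hyperplane $P_k\supset V\cup\{x_k\}$ with unit normal $\nu_0$. Choose a unit vector $\nu$ orthogonal to $w$ and to $V-a$. If $|\nu_0^\top w|\le1/2$, take it to be a positive multiple of $\nu_0-(\nu_0^\top w)w$, so that $\nu_0^\top\nu\ge\sqrt3/2$. Let $\phi$ be the cut-off, at radius $r_{k-n}/2$ about $z$, of

$$Q(x)=\frac{w^\top(x-a)}D\ \nu^\top(x-z).$$

Both factors vanish on $V$, and the older queries lie outside the cut-off ball. Hence $\phi$ and $\nabla\phi$ vanish at all earlier queries. Moreover $\nabla\phi(z)=\nu$, and $\|\phi\|_*\le C/(r_{k-1}r_{k-n})$ by (15). For $k=1$, take any $P_1\ni x_1$ and use $\nu=\nu_0$ and $Q=\nu^\top(x-z)$.

Consider $f_{k-1}+\beta\phi$ with $\beta\in\{0,\pm4r_k\}$. Here $\|\beta\phi\|_*\le2^{-k-2}$. Averages of the Hessian have inverse within $1/3$ of $I$, so the minimizer $z(\beta)$ satisfies

$$\|z(\beta)-z+\beta\nu\|\le|\beta|/3. \tag{17}$$

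The three candidates lie within $6r_k$ of $z$ and are more than $2r_k$ apart. So at most one is within $r_k$ of $\hat x_k$.

If $|\nu_0^\top w|\le1/2$, their $\nu_0$-coordinates also differ by more than $2r_k$, since $\sqrt3/2-1/3>1/2$. Then at most one is within $r_k$ of $P_k$. Otherwise ${\rm dist}(z,P_k)>D/2$, and none is. Some candidate therefore satisfies (16), and it defines $f_k$.

Finally, $N_k=\log_2(1/r_k)+k+n+1+K$ satisfies $N_k=N_{k-1}+N_{k-n}$ for $k\ge1$. Induction gives $N_k\le(n+1+K)\tau_{n-1}^{\,k+n}$.

2) We keep the geometric construction and replace the cut-off by a product. Let $J$ be the set of positive indices among $k-n,k-2n,\dots$. The hyperplanes $P_j$ with $j\in J$ cover all queries of index at most $k-n$. Let $\ell_j$ be the signed distance to $P_j$, oriented so that $\ell_j(z)\ge r_j/2$. Let $\ell(x)=w^\top(x-a)$.

For an affine function $g$ with $g(z)>0$, put

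$$S_g(x)=\sin\frac{g(x)}{1+g(z)}\Big/\sin\frac{g(z)}{1+g(z)}.$$

The denominator is at least $\min\{g(z),1\}/3$. Now use

$$\phi=\sin(\nu^\top(x-z))\,S_\ell\prod_{j\in J}S_{\ell_j}^2,\qquad r_k=2^{-K(k+1)}r_{k-1}\prod_{j\in J}r_j^2,$$

omitting $S_\ell$ when $k=1$. Again $\nabla\phi(z)=\nu$, and $\phi$ and $\nabla\phi$ vanish at all earlier queries.

There are at most $k+1$ sine factors, each of frequency at most 1. So the $m$th derivative of $\beta\phi$ has norm at most

$$4(6\cdot2^{-K})^{k+1}(k+1)^m\le4\,m!\,(6e\,2^{-K})^{k+1}.$$

Summing over $k$ shows that the limit is real analytic and belongs to $\mathcal F_n$. The choice of $\beta$ is as before. Lemma 4.2 applies to $\ln(1/r_k)$, because $\zeta_n^{-1}+2\sum_{i\ge1}\zeta_n^{-in}=1$. ∎

**Remark 4.1** Part 1) shows that guaranteeing accuracy $\epsilon$ on $\mathcal F_n$ requires at least $\log_{\tau_{n-1}}\ln(1/\epsilon)-O(n)$ first-order evaluations. For $n\ge6$, Corollary 3.1 needs only $\log_{\tau_n}\ln(1/\epsilon)+O(n\ln n)$ direction evaluations. Since $\ln\zeta_n\sim\ln n/n$, part 2) and Theorem 3.2 give the assertion about analytic functions in the abstract.

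**Theorem 4.2** *For $n\ge2$ and every direction method, there is $f\in\mathcal F_n$ with $\|\hat x_k-x^*\|\ge\exp(-C\tau_4^k)$ for all $k$.*

*Proof* Put $r_j=1$ for $j\le0$, and $r_k=2^{-Kk}r_{k-2}r_{k-3}$. By induction, $r_k\le2^{-K}r_{k-1}$. Apply Lemma 4.1 with

$$z=z_{k-1},\quad a=x_{k-2},\quad x=x_{k-1},\quad u=u_{k-1},\quad r=r_{k-2}/2,\quad R=r_{k-3}/2,$$

ignoring conditions with nonpositive index. The resulting $\phi_b$, with $\|b\|=1$, preserves all earlier directions, and $\|4r_k\phi_b\|_*\le2^{-k-2}$.

By (17), one of the three choices $\beta\in\{0,\pm4r_k\}$ keeps $z_k$ at distance at least $r_k$ from both $x_k$ and $\hat x_k$. Since $\tau_4^3=\tau_4+1$, Lemma 4.2 finishes the proof. ∎

In the plane we can close the remaining gap. The argument follows the area of the region in which the minimizer can still be moved.

**Theorem 4.3** *For $n=2$ and every direction method, there are $f\in\mathcal F_2$ and $C$ such that $\|\hat x_k-x^*\|\ge\exp(-C\tau_*^k)$ for all $k$.*

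*Proof* We insert two initial queries $x_1=x_2=0$, which only shifts the index. Write $v\wedge w=v_1w_2-v_2w_1$. Define

$$\mathcal B_k=\{\phi:\ \|\phi\|_*\le1,\ \ u_j\wedge\nabla\phi(x_j)=0\ \text{ for }j\le k\},\qquad U_k=\{\nabla\phi(z_k):\phi\in\mathcal B_k\},$$

$$\sigma_k=\sup_{b\in U_k}\|b\|,\qquad A_k=\sup_{b,b'\in U_k}|b\wedge b'|.$$

In Steps 1–3, the symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide factors $C^{k+1}$ with $C$ absolute.

*Step 1: choice of $f_{k+1}$.* Let $k\ge2$, $x=x_{k+1}$ and $\sigma=\sigma_k$. Let $a$ be the earlier query nearest to $z_k$, and let $u_a$ be its answer. Let $D\le1/4$ be the distance from $z_k$ to the nearest of the other $k-1$ queries. Choose four members of $\mathcal B_k$:

- $\phi_1,\phi_2$ with $|\nabla\phi_1(z_k)\wedge\nabla\phi_2(z_k)|\ge A_k/2$;
- $\phi_3$ with $\|\nabla\phi_3(z_k)\|\ge\sigma/2$;
- $\phi_4$ with gradient $cD^2u_a$ throughout the ball of radius $D/4$ about $z_k$, where $c>0$ is absolute.

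To obtain $\phi_4$, cut off a linear function at radius $D$ if $\|a-z_k\|\le D/2$, and at radius $D/2$ otherwise.

Let $\gamma$ be a small absolute constant. For $\theta$ in the cube $|\theta_i|\le\gamma^{k+1}$, let $z(\theta)$ minimize $f_\theta=f_k+\sum\theta_i\phi_i$. Let $\tilde z(\theta)$ minimize the quadratic Taylor polynomial of $f_\theta$ at $z_k$. Taylor's formula and the identity $\partial_iz=-\nabla^2f_\theta(z)^{-1}\nabla\phi_i(z)$ give

$$\|z-z_k\|\le6\gamma^{k+1}\sigma,\qquad\|z-\tilde z\|\le C(\gamma^{k+1}\sigma)^2,\qquad\|\partial_iz-\partial_i\tilde z\|\le C\sigma^2. \tag{18}$$

Consider the five functions

$$\|x-\tilde z\|^2,\quad\|\hat x_{k+1}-\tilde z\|^2,\quad u_a^\top(x-\tilde z),\quad(x-a)\wedge(x-\tilde z),\quad\partial_1\tilde z\wedge\partial_2\tilde z.$$

Each is a polynomial in $\theta$ of bounded degree, divided by a bounded power of $\det\nabla^2f_\theta(z_k)\in[1/2,2]$. For polynomials of bounded degree on the unit cube, compactness gives

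$$\max\Big|\prod_{i=1}^5P_i\Big|\ge c\prod_{i=1}^5\max|P_i|,\qquad\max\|\nabla P\|\le C\max|P|.$$

Omit any function that vanishes identically. After rescaling, we find one $\theta$ at which each of the five functions has modulus at least an absolute fraction of its maximum. At this $\theta$, the gradient of each is bounded by $C\gamma^{-k-1}$ times its modulus.

Set $f_{k+1}=f_\theta$ and $z=z_{k+1}$. Since $\|\partial_3\tilde z(0)\|\ge2\sigma/5$, the first two functions and (18) show that $z$ is at distance at least

$$r_{k+1}=c_0\gamma^{k+1}\sigma_k$$

from $x$ and from $\hat x_{k+1}$. Here $c_0$ is independent of $\gamma$, once $\gamma$ is small. For $k<2$, make the same choice using only $\phi_3$ and these two functions. Since $\sigma_{k+1}\le\sigma_k+\|z-z_k\|\le2\sigma_k$, a small $\gamma$ gives all of (14).

The other three functions give, with $\dot z_i=\partial_iz(\theta)$,

$$|u_a^\top\dot z_i|\lesssim|u_a^\top(x-z)|+\sigma^2,\qquad|(x-a)\wedge\dot z_i|\lesssim|(x-a)\wedge(x-z)|+\|x-a\|\sigma^2, \tag{19}$$

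$$A_k\lesssim A+\sigma^3,\qquad\text{where }A=\max_{i,j}|\nabla\phi_i(z)\wedge\nabla\phi_j(z)|. \tag{20}$$

*Step 2: three inequalities.* Put $d=\|a-z\|$ and $h=\|x-z\|$. By (14), $\sigma\lesssim\min\{d,h\}$ and $d\le8D/7$. The other earlier queries are at distance at least $6D/7$ from $z$. We claim that

$$\sigma_{k+1}\gtrsim dD,\qquad\sigma_k\sigma_{k+1}\gtrsim A_k,\qquad A_{k+1}\gtrsim\min\{A_kD,\ d^2D^2\}. \tag{21}$$

The first follows from Lemma 4.1 with $R=D/2$ and $r=\min\{d,R\}$.

Cutting off linear functions at radius $\min\{d,h\}/4$ shows that $U_{k+1}$ contains a disc of radius $\gtrsim\sigma^2$. Hence $\sigma_{k+1}\gtrsim\sigma^2$ and $A_{k+1}\gtrsim\sigma^3D$. By (20), it suffices to prove the other two inequalities with $A$ in place of $A_k$.

The new answer imposes the single linear condition $L(\phi):=u_{k+1}\wedge\nabla\phi(x)=0$. Take a pair of the $\phi_i$ attaining $A$, and rotate it into a pair $\phi',\phi''$ with $L(\phi')=0$. Their gradients $b',b''$ at $z$ satisfy $|b'\wedge b''|=A$ and $\|b''\|\lesssim\sigma$. So $\sigma_{k+1}\gtrsim\|b'\|\gtrsim A/\sigma$, which is the second inequality.

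For the third, we first dispose of three cases.

- If $x=a$, then $L=0$ on $\mathcal B_k$, so $A_{k+1}\ge A$.
- If $h\ge D/20$, Lemma 4.1 with $R=D/20$ puts a disc of radius $\gtrsim dD$ in $U_{k+1}$.
- If $h<D/20\le d$, the same lemma with $x$ in the role of $a$ gives a disc of radius $\gtrsim hD\gtrsim\sigma D$. Together with $b'$, this gives $A_{k+1}\gtrsim AD$.

*Step 3: the case $x\ne a$ and $h,d<D/20$.* Make an affine change of variables, distorting lengths by factors between $\sqrt{3/4}$ and $\sqrt{5/4}$, after which

$$z=0,\qquad\nabla^2f_{k+1}(0)=I,\qquad a=(d,0),\qquad x=h(\cos\alpha,\sin\alpha).$$

Then $u_a=(1,0)+O(d)$ and $u_{k+1}=(\cos\alpha,\sin\alpha)+O(h)$. Put

$$l=\|x-a\|,\qquad p=h|\sin\alpha\cos\alpha|,\qquad W=\max_i|u_a\wedge\nabla\phi_i(0)|.$$

Note that $\max\{h,d\}\,|\sin\alpha|\le l$. We will show that some $\psi\in\mathcal B_k$ with $\nabla\psi(0)=0$ satisfies

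$$|L(\psi)|\gtrsim Dp+hl,\qquad\text{whereas}\qquad|L(\phi_i)|\lesssim p+hl+hlW/d^2\quad(1\le i\le4). \tag{22}$$

For the first bound we use two functions. The cut-off of $y\mapsto Dy_2^2/2$ at radius $D/2$ has zero gradient at $0$ and at $a$, and it has $|L|=Dp+O(hl)$. Next apply Lemma 4.1 centered at $x$, with $r=\min\{h,l\}$ and $R=\max\{h,l\}$, taking the nearer of $0$ and $a$ as its special point. This gives a function with zero gradient at $0$ and at $a$, and with $L=hl$. Both functions have bounded seminorm, and their supports miss the other earlier queries. A multiple of one of them serves as $\psi$.

For the second bound, subtract from $\phi_i$ a multiple of $f_{k+1}$ to obtain $\phi$ with $\nabla\phi(a)=0$. The coefficient is $O(1)$, and neither $L$ nor $b=(b_1,b_2)=\nabla\phi(0)$ changes. Write $\nabla\phi(y)=b+Ey+\mathcal R(y)$, where $E=\nabla^2\phi(0)$ and $\|\mathcal R'(y)\|\lesssim\|y\|$. The first column of $E$ is $-(b+\mathcal R(a))/d$. By symmetry, $E_{12}=-b_2/d+O(d)$. Also

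$$\mathcal R(x)-\frac{h\cos\alpha}d\,\mathcal R(a)=O(hl).$$

For $l\ge d/2$, this follows from $\|\mathcal R(y)\|\lesssim\|y\|^2$. For $l<d/2$, use $\|\mathcal R(x)-\mathcal R(a)\|\lesssim dl$ and $|d-h\cos\alpha|\le l$. Therefore

$$\nabla\phi(x)=\Big(1-\frac{h\cos\alpha}d\Big)b+h\sin\alpha\,\Big(-\frac{b_2}d,\ E_{22}\Big)+O(hl).$$

Since $\|\nabla\phi(x)\|\lesssim l$, we obtain

$$L(\phi)=\Big(1-\frac{h\cos\alpha}d\Big)(b_2\cos\alpha-b_1\sin\alpha)+\frac{hb_2\sin^2\alpha}d+O(p+hl). \tag{23}$$

In the present coordinates $\dot z_i=-b$, and $\|b\|\lesssim\sigma\lesssim\min\{h,d\}$. So (19) gives

$$|b_1|\lesssim h|\cos\alpha|+hd,\qquad|(d-h\cos\alpha)b_2|\lesssim dh|\sin\alpha|+lhd.$$

These bounds and $|b_1|\lesssim d$ show that the first term of (23) is $O(p+hl)$. The second term has modulus at most $hl|b_2|/d^2$, and $|b_2|\lesssim W+d^2$. This proves (22).

Let $\eta=\min\{D,d^2/W\}$. By (22), $\eta|L(\phi'')|\lesssim|L(\psi)|$. The function

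$$\eta\phi''-\frac{\eta L(\phi'')}{L(\psi)}\,\psi$$

therefore has seminorm $O(1)$. It satisfies all $k+1$ direction conditions, and its gradient at $0$ is $\eta b''$. Pairing it with $\phi'$ gives $A_{k+1}\gtrsim\eta A$. The choice of $\phi_4$ gives $A\gtrsim D^2W$, so $\eta A\gtrsim\min\{AD,d^2D^2\}$. This completes the proof of (21).

*Step 4: the recurrence.* By (14), $d\gtrsim\sigma_{k-1}$ and $D\gtrsim\sigma_{k-2}$. Put $S_k=-\ln\sigma_k\ge0$ and $N_k=-\ln A_k\ge0$. Up to additive terms bounded by a constant times $k$, (21) says that

$$S_{k+1}\le S_{k-1}+S_{k-2},\qquad S_k+S_{k+1}\le N_k,\qquad N_{k+1}\le\max\{N_k+S_{k-2},\ 2S_{k-1}+2S_{k-2}\}.$$

Apply the third inequality twice. Then use the second, together with $S_{k-1}\le S_{k-3}+S_{k-4}\le N_{k-4}$. This gives

$$N_{k+2}\le\max\{N_k+N_{k-2},\ 2N_{k-2}+N_{k-4},\ 2N_{k-1}\}+O(k).$$

The number $\tau=\tau_*$ satisfies $1+\tau^{-2}=2\tau^{-2}+\tau^{-4}=\tau^2$ and $2\tau^{-1}<\tau^2$. By Lemma 4.2, $N_k=O(\tau_*^k)$. The same bound follows for $S_k$ and for $\ln(1/r_k)$, and (14) finishes the proof. ∎

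Theorem 3.2, Remark 3.1 and Theorems 4.1–4.3 together prove (3).

## 5 Conclusions

The information that determines the search ray (2) is enough for global and superlinear convergence under H1) and H2), with one evaluation per iteration. On $\mathcal F_2$, the order obtained is maximal among deterministic direction methods. For $n\ge6$ it equals the order of the secant method, and it is at least what any deterministic first-order method can guarantee in dimension $n+1$. For $n=2$ and $n=3$, full gradients give a strictly higher order.

We have not determined $\pi_n^{\rm dir}$ exactly for $n\ge3$. In particular, it is open whether it equals $\tau_*$ for $n=3,4,5$. The bounds of Section 4 do not cover randomized methods. All results assume exact arithmetic, and the numerical behavior of the algorithms has not been tested.

## References

[1] M. Sun and Q. G. Bai, A new descent memory gradient method and its global convergence, *Journal of Systems Science & Complexity*, 2011, **24**: 784–794.

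[2] A. Miele and J. W. Cantrell, Study on a memory gradient method for the minimization of functions, *Journal of Optimization Theory and Applications*, 1969, **3**: 459–470.

[3] B. V. Shah, R. J. Buehler, and O. Kempthorne, Some algorithms for minimizing a function of several variables, *Journal of the Society for Industrial and Applied Mathematics*, 1964, **12**: 74–92.

[4] E. Spedicato, A variable-metric method for function minimization derived from invariancy to nonlinear scaling, *Journal of Optimization Theory and Applications*, 1976, **20**: 315–329.

[5] W. R. Boland, E. R. Kamgnia, and J. S. Kowalik, A conjugate-gradient optimization method invariant to nonlinear scaling, *Journal of Optimization Theory and Applications*, 1979, **27**: 221–230.

[6] K. Scheinberg and Z. Xiong, Function-free optimization via comparison oracles, arXiv:2604.26867, 2026.

[7] A. Lobanov, A. Gasnikov, and A. Krasnov, Acceleration exists! Optimization problems when oracle can only compare objective function values, arXiv:2402.09014, 2024.

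[8] P. Richtárik and A. Mahran, Near-optimal smooth convex optimization with a comparison oracle, arXiv:2611.29533, 2026.

[9] H. Wang, C. Zhang, X. Tao, Y. Zhang, and T. Li, Finding stationary points by comparisons, arXiv:2606.27082, 2026.

[10] P. Wolfe, The secant method for simultaneous nonlinear equations, *Communications of the ACM*, 1959, **2**(12): 12–13.

[11] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[12] R. P. Brent, Some efficient algorithms for solving systems of nonlinear equations, *SIAM Journal on Numerical Analysis*, 1973, **10**: 327–344.

[13] J. Jankowska, Theory of multivariate secant methods, *SIAM Journal on Numerical Analysis*, 1979, **16**: 547–562.

[14] R. Brent, S. Winograd, and P. Wolfe, Optimal iterative processes for root-finding, *Numerische Mathematik*, 1973, **20**: 327–341.

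[15] Y. Arjevani, O. Shamir, and R. Shiff, Oracle complexity of second-order methods for smooth convex optimization, *Mathematical Programming*, 2019, **178**: 327–360.

[16] T. Bang, A solution of the "plank problem", *Proceedings of the American Mathematical Society*, 1951, **2**: 990–993.

[17] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific Journal of Mathematics*, 1960, **10**: 1257–1261.

[18] A. Nemirovski, S. Onn, and U. G. Rothblum, Accuracy certificates for computational problems with convex structure, *Mathematics of Operations Research*, 2010, **35**: 52–78.

[19] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
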